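\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm, mathtools, booktabs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\N}{\mathbb{N}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Prob}{\mathbb{P}}
\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cA}{\mathcal{A}}
\newcommand*{\fF}{\mathfrak{F}}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Self-normalized concentration in Hilbert spaces\\ without operator limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

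\maketitle

\begin{abstract}
Error bounds for operators learned from dependent data rest on a time-uniform self-normalized inequality for Hilbert-valued sub-Gaussian sums. We give an elementary proof of this inequality in the full form established by \citet{Oliveira2026}, with predictable trace-class covariance proxies, any boundedly invertible positive-definite regularizer, and the same constants. Earlier arguments approximate the operators and then show that inverses and determinants converge. We keep the operators fixed and test the inequality on finitely many vectors at a time. The failure events then increase with the test set, so no operator or determinant has to converge. The proof takes about a page and is built from a scalar Gaussian integral, a dimension count, and Ville's inequality.
\end{abstract}

\section{Introduction}

When inputs are chosen in response to past observations, the noise in a regression estimate accumulates as a martingale whose covariance is itself random. Self-normalized inequalities measure this martingale in the norm defined by its own regularized covariance, and they do so at all times simultaneously. They supply the confidence sets used in linear bandits \citep{Abbasi2011}, kernel bandits \citep{Chowdhury2017,Whitehouse2023}, and sequential operator learning \citep{Oliveira2026}.

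In finite dimensions, such an inequality is proved by averaging exponential supermartingales against a standard Gaussian measure. An infinite-dimensional Hilbert space carries no such measure, and with function-valued noise even a single covariance increment may have infinite rank. The usual remedy is to prove the inequality for approximating operators and then pass to the limit on both of its sides. This passage accounts for most of the proof in \citet{Oliveira2026}.

\paragraph{Contribution.}
We prove the main theorem of \citet[Thm.~3.1]{Oliveira2026} without approximating either side. The self-normalized bound is equivalent to a family of scalar inequalities, one for each test vector, all with the same threshold. A finite-dimensional Gaussian average controls any finite number of them, with the \emph{full} Fredholm determinant already in the threshold. Since adding test vectors only enlarges the failure event, the theorem follows by running through a dense sequence. We use no result from that paper, and we assume no self-normalized inequality, even in finite dimensions.

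\paragraph{Related work.}
Averaging exponential supermartingales is the method of mixtures \citep{Robbins1970}. Its multivariate Gaussian form is due to \citet{Pena2004,Pena2009}; see also \citet{Abbasi2011}. For scalar noise multiplying predictable Hilbert-valued features, \citet[Cor.~3.5]{Abbasi2012} obtains the bound using Gaussian measures on Hilbert spaces and operator convergence. In that setting one can also work with finite Gram matrices \citep{Chowdhury2017,Flynn2024}. \citet{Massiani2025} treat Hilbert-valued outputs, passing to a limit by trace-norm continuity of the determinant. \citet{Oliveira2026} lifts the inequality of \citet{Pena2009} through finite sections and reaches general regularizers by the Weyl--von Neumann theorem.

The closest earlier proof, and the simplest we know, is that of \citet[Thm.~1]{Whitehouse2023}, for scalar noise and a scalar regularizer. They project onto finitely many coordinates, show that the projected mixtures converge, and apply Fatou's lemma. \citet[Rem.~3.1]{Janz2026} states the corresponding supermartingale for trace-class proxies, in a remark that interprets the mixture through projections without detailing the limit. We retain the finite-dimensional mixtures of this approach and remove the need for them to converge. Section~\ref{sec:discussion} compares the two arguments.

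Our individual ingredients are classical. Writing the squared norm as a maximum over test vectors is the usual motivation for mixing \citep[Ch.~20]{Lattimore2020}. Comparing a Gaussian mixture with one test vector, at the cost of a log-determinant, is familiar from Bayesian regret bounds \citep{Kakade2004}. Our dimension count is the one behind the Courant--Fischer theorem. A monotone passage to infinite dimensions is used by \citet{Mollenhauer2023}, who credit Yurinsky, for the unnormalized norm with a deterministic proxy. What we add is the observation that the self-normalized problem also becomes monotone once the threshold is held fixed.

\section{Background and problem formulation}
\label{sec:background}

\paragraph{Notation.}
Throughout, $\cH$ is a separable real Hilbert space, operators are linear and bounded, and positive operators are self-adjoint. We set $\norm{h}_B^2:=\inner{h,Bh}$ when $B$ is positive semidefinite. The Fredholm determinant is written $\det(I+V)$, and $\gamma_\cE$ stands for the standard Gaussian measure on a finite-dimensional subspace $\cE\subseteq\cH$. Appendix~\ref{app:bg} recalls both notions.

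\paragraph{Sequential noise.}
Fix a filtration $\{\fF_t\}_{t\geq0}$. For each $t\in\N$, let $\eta_t$ be an $\fF_t$-measurable random vector in $\cH$, and let $\Sigma_t$ be an $\fF_{t-1}$-measurable positive-semidefinite trace-class operator. We call $\eta_t$ conditionally $\Sigma_t$-sub-Gaussian if, for each fixed $g\in\cH$,
\begin{equation}
    \E\bigl[\exp\inner{g,\eta_t}\mid\fF_{t-1}\bigr]
    \leq
    \exp\bigl(\tfrac12\norm{g}_{\Sigma_t}^2\bigr)
    \quad\text{almost surely}.
    \label{eq:subg}
\end{equation}
The exceptional null set may depend on $g$. The accumulated noise and its covariance proxy are
\begin{equation*}
    S_t:=\sum_{i=1}^t\eta_i,
    \qquad
    V_t:=\sum_{i=1}^t\Sigma_i,
    \qquad t\geq0,
\end{equation*}
with $S_0=0$ and $V_0=0$.

\section{Main result}
\label{sec:main}

The following is Theorem~3.1 of \citet{Oliveira2026}, with unchanged hypotheses and conclusion.

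\begin{theorem}[Self-normalized concentration]
\label{thr:main}
In the setting of Section~\ref{sec:background}, suppose that \eqref{eq:subg} holds for every $t\in\N$. Fix $\delta\in(0,1]$ and a positive-definite operator $U$ on $\cH$ with bounded inverse. With probability at least $1-\delta$,
\begin{equation}
    \forall t\in\N,\qquad
    \norm{S_t}_{(U+V_t)^{-1}}^2
    \leq
    2\log\left(
        \frac{\det(I+U^{-1/2}V_tU^{-1/2})^{1/2}}{\delta}
    \right).
    \label{eq:main}
\end{equation}
\end{theorem}

A change of variables reduces the theorem to $U=I$. In that case, define
\begin{equation}
    q_t(h):=\inner{h,S_t}-\tfrac12\norm{h}_{I+V_t}^2,
    \qquad
    \beta_t:=\log\frac{\det(I+V_t)^{1/2}}{\delta}.
    \label{eq:q}
\end{equation}
The maximum of $q_t$ is $\frac12\norm{S_t}_{(I+V_t)^{-1}}^2$, so \eqref{eq:main} says that $q_t(h)\leq\beta_t$ for all $t$ and $h$. If one of finitely many given vectors violates this inequality, Lemma~\ref{lem:gauss} shows that a Gaussian mixture over their span exceeds $1/\delta$. By Ville's inequality, this has probability at most $\delta$, however many vectors are given. The same bound therefore holds for a dense sequence, and by continuity for all of $\cH$. Appendices~\ref{app:aux} and~\ref{app:proof} contain the whole proof.

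\section{Applications to operator learning}
\label{sec:app}

In the regression problems of \citet{Oliveira2026}, the increments are $\eta_t=M_t\xi_t$. Here $M_t$ is a predictable observation map, and $\xi_t$ is either the observation noise or the loss gradient at the target, with a covariance proxy of norm at most $\sigma^2$. The linear error bound of that paper (Thm.~4.1) invokes Theorem~\ref{thr:main} with $U=\sigma^2\lambda I$, where $\lambda$ is the ridge parameter. The nonlinear bound (Thm.~4.3) invokes it with $U=(\sigma^2\lambda_0/\alpha)I$, where $\alpha$ and $\lambda_0$ are strong-convexity constants of the loss and the regularizer. Both use only the statement of the theorem, so the present proof can be substituted with no other change.

\section{Discussion}
\label{sec:discussion}

The proof in \citet{Oliveira2026} starts from a cited finite-dimensional inequality and takes three limits, each followed by Fatou's lemma. They remove a perturbation of the covariance, a finite-dimensional projection, and a Weyl--von Neumann perturbation of the regularizer. A stronger benchmark is the projection argument of \citet{Whitehouse2023} and \citet{Janz2026}, preceded by the reduction to $U=I$. That argument shares with ours the finite-dimensional Gaussian integral and Ville's inequality. The remaining steps compare as follows.

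\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
 & Projection argument & Present proof\\
\midrule
Determinant & convergence of projected determinants & one dimension count\\
Normalized norm & convergence of projected inverse forms & evaluation of $q_t$ at its maximizer\\
Passage to $\cH$ & conditional Fatou lemma & nested events and a dense sequence\\
\bottomrule
\end{tabular}
\end{center}

The saving has a single cause. Under projection, the norm and the determinant both grow with the dimension, and they lie on opposite sides of the inequality. The projected failure events need not be nested, so the projection argument identifies the limit of each side. Keeping the full determinant makes the events nested, and it loses nothing, because that determinant is the one in the conclusion. We consequently use no property of the Fredholm determinant beyond its definition. The projection argument does yield an additional fact, namely that the limit of the mixtures is itself a supermartingale. Theorem~\ref{thr:main} does not assert this, and we do not prove it.

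\newpage
\appendix

\section{Further background}
\label{app:bg}

\subsection{Definitions}

\begin{definition}[Fredholm determinant]
\label{def:det}
A positive-semidefinite trace-class operator has a spectral expansion $V=\sum_j\lambda_j\inner{v_j,\cdot}v_j$, with orthonormal vectors $v_j$ and summable eigenvalues $\lambda_1\geq\lambda_2\geq\dots\geq0$. If $V$ has finite rank, we pad the expansion with zero eigenvalues so that it has $\dim\cH$ terms. We set $\det(I+V):=\prod_j(1+\lambda_j)$.
\end{definition}

\begin{definition}[Standard Gaussian measure]
For a finite-dimensional subspace $\cE\subseteq\cH$, let $\gamma_\cE$ be the probability measure on $\cE$ with density proportional to $\exp(-\frac12\norm{g}^2)$. Under $\gamma_\cE$, the coordinates in any orthonormal basis of $\cE$ are independent standard normal variables.
\end{definition}

Measurability of a random operator $V$ may be taken in the weak sense, that $\inner{h,Vh}$ is measurable for each $h$. This makes both sides of \eqref{eq:main} random variables, since the variational formulas for the norm and for the eigenvalues can be restricted to countable dense sets.

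\subsection{Existing results}

\begin{lemma}[\citealp{Ville1939}]
\label{lem:ville}
If $\{Z_t\}_{t\geq0}$ is a nonnegative supermartingale with $Z_0=1$, then $\Prob[\exists t:Z_t>1/\delta]\leq\delta$ for every $\delta>0$.
\end{lemma}

Indeed, if $\tau$ is the first time that $Z_t>1/\delta$, then $\Prob[\tau\leq t]\leq\delta\,\E[Z_{\min\{\tau,t\}}]\leq\delta$ for all $t$.

\section{Auxiliary result}
\label{app:aux}

We need one deterministic inequality. Its left-hand side is a finite-dimensional integral, while its right-hand side contains the determinant on the whole space.

\begin{lemma}[Gaussian averages dominate test vectors]
\label{lem:gauss}
Let $V$ be a positive-semidefinite trace-class operator on $\cH$, let $s\in\cH$, and let $\cE\subseteq\cH$ be a finite-dimensional subspace. For every $h\in\cE$,
\begin{equation*}
    \int_\cE\exp\bigl(\inner{g,s}-\tfrac12\norm{g}_V^2\bigr)\,\gamma_\cE(\mathrm{d}g)
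    \geq
    \frac{\exp\bigl(\inner{h,s}-\frac12\norm{h}_{I+V}^2\bigr)}{\det(I+V)^{1/2}}.
\end{equation*}
\end{lemma}

\begin{proof}
Choose an orthonormal basis $e_1,\dots,e_d$ of $\cE$ in which the quadratic form $\norm{\cdot}_V^2$, restricted to $\cE$, is diagonal with entries $\mu_1\geq\dots\geq\mu_d\geq0$. Put $s_j:=\inner{s,e_j}$ and $x_j:=\inner{h,e_j}$. In this basis the integral is a product of $d$ scalar integrals. Completing the square, the $j$th factor is
\begin{equation*}
    \int_\R e^{s_jy-\frac12(1+\mu_j)y^2}\frac{\mathrm{d}y}{\sqrt{2\pi}}
    =
    \frac{\max_{y\in\R}\,e^{s_jy-\frac12(1+\mu_j)y^2}}{\sqrt{1+\mu_j}}
    \geq
    \frac{e^{s_jx_j-\frac12(1+\mu_j)x_j^2}}{\sqrt{1+\mu_j}}.
\end{equation*}
The exponents on the right sum to $\inner{h,s}-\frac12\norm{h}_{I+V}^2$.

For the denominators, let $\lambda_j$ and $v_j$ be as in Definition~\ref{def:det}. The $j$-dimensional space $\spn\{e_1,\dots,e_j\}$ contains a unit vector $w$ orthogonal to $v_1,\dots,v_{j-1}$, and for this vector $\mu_j\leq\inner{w,Vw}\leq\lambda_j$. Hence $\prod_{j=1}^d(1+\mu_j)\leq\det(I+V)$.
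\end{proof}

\section{Proof of the main theorem}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thr:main}]
We first reduce to $U=I$. Put $R:=U^{-1/2}$. Applying \eqref{eq:subg} to $Rg$ shows that $R\eta_t$ is conditionally sub-Gaussian with the predictable trace-class proxy $R\Sigma_tR$. Since $(U+V_t)^{-1}=R(I+RV_tR)^{-1}R$, replacing $(\eta_t,\Sigma_t,U)$ by $(R\eta_t,R\Sigma_tR,I)$ changes neither side of \eqref{eq:main}. So let $U=I$, and take $q_t$ and $\beta_t$ from \eqref{eq:q}.

Fix a dense sequence $h_1,h_2,\dots$ in $\cH$, let $\cE_n:=\spn\{h_1,\dots,h_n\}$, and define
\begin{equation*}
    \rho_t(g):=\exp\bigl(\inner{g,S_t}-\tfrac12\norm{g}_{V_t}^2\bigr),
    \qquad
    Z_t^n:=\int_{\cE_n}\rho_t(g)\,\gamma_{\cE_n}(\mathrm{d}g).
\end{equation*}
The integrand is $\fF_t$-measurable for each $g$ and continuous in $g$, hence jointly measurable. By \eqref{eq:subg} and the predictability of $\Sigma_t$, we have $\E[\mathbf{1}_B\,\rho_t(g)]\leq\E[\mathbf{1}_B\,\rho_{t-1}(g)]$ for all $B\in\fF_{t-1}$ and $g\in\cH$. Integrating over $g$ by Tonelli's theorem shows that $\{Z_t^n\}_{t\geq0}$ is a nonnegative supermartingale with $Z_0^n=1$.

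Lemma~\ref{lem:gauss}, applied at each outcome with $s=S_t$ and $V=V_t$, gives
\begin{equation*}
    Z_t^n\geq\delta^{-1}\exp\bigl(q_t(h_k)-\beta_t\bigr),
    \qquad k\leq n,\quad t\in\N.
\end{equation*}
By Lemma~\ref{lem:ville}, the event
\begin{equation*}
    \cA_n:=\bigl\{\exists t\in\N,\ \exists k\leq n:\ q_t(h_k)>\beta_t\bigr\}
\end{equation*}
therefore has probability at most $\delta$. Neither $q_t$ nor $\beta_t$ depends on $n$, so $\cA_1\subseteq\cA_2\subseteq\cdots$, and the union of these events also has probability at most $\delta$.

Outside the union, each continuous function $q_t$ is at most $\beta_t$ on a dense set, and hence on all of $\cH$. In particular, for every $t\in\N$,
\begin{equation*}
    \norm{S_t}_{(I+V_t)^{-1}}^2
    =
    2\,q_t\bigl((I+V_t)^{-1}S_t\bigr)
    \leq
    2\beta_t,
\end{equation*}
which is \eqref{eq:main}.
\end{proof}

\end{document}
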